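# Colored-Gaussian Multiple Descriptions: The Exact Cost of Reduced Oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-domain scheme of Østergaard, Kochman and Zamir attains the symmetric two-description rate-distortion function (RDF) of a colored Gaussian source with two quantized samples per source sample. We determine what is possible with $\alpha$ samples per source sample, for every $\alpha>0$, among all codes whose decoders combine these samples linearly. The encoder and the maps from bits to samples are arbitrary. For every bounded spectrum, the answer has a two-parameter form in which the ordered spectrum is folded about $\alpha/2$. At positive values of the parameters, no rate is lost if and only if $\alpha$ is at least twice the fraction of supported frequencies. If the spectrum decreases with frequency, then resampling, noise shaping and even/odd splitting are optimal for every $\alpha$. We also find the exact trade-off for a white source and any number $L$ of descriptions, with individual and central receivers. It shows that round-robin splitting of a time-invariant channel can be strictly suboptimal for every $L\ge3$.

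## I. Introduction

In multiple-description (MD) coding, each description must give a usable reconstruction by itself, and all of them together must give a better one. For two descriptions and mean-squared error, the white Gaussian case was settled by Ozarow [2] and El Gamal and Cover [3], and the stationary case by Chen, Tian and Diggavi [4]. Wang and Viswanath [5] found the sum rate for Gaussian vectors and $L$ descriptions with individual and central receivers.

Østergaard, Kochman and Zamir [1] expressed the symmetric colored RDF through two Lagrange parameters. Extending [6], they attained it by oversampling by two, quantizing inside a noise-shaping loop, and separating the even and odd samples.

An older line of work uses no oversampling. It includes Jayant's even/odd splitting [7], correlating transforms [8], [9], and optimized filter banks [10], [11]. Other amounts of oversampling arise in frame expansions [12] and in the noise-shaped schemes of [13]. These works analyze or optimize a prescribed architecture, often under a fine-quantization model. The converses of [2], [4], [5] cover all codes, but do not depend on the number of samples. For a single description, the sampling rate needed to attain the RDF is known [14]. We know of no corresponding result for multiple descriptions.

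In the first part of this paper, we prove a tight converse for codes with $\alpha$ samples per source sample and linear reconstruction. For any $L$, it reduces the problem to the eigenvalues of one matrix with identity diagonal blocks. For $L=2$ and any bounded spectrum, we solve the reduced problem explicitly. The solution of [1] is the case $\alpha=2$, and the correlating-transform curve of [9] is a high-resolution limit of the case $\alpha=1$. In particular, the factor two in [1] cannot be lowered when all frequencies are supported.

In the second part, we turn to time-domain realizations. For two descriptions and a decreasing spectrum, the aliasing caused by even/odd splitting pairs the frequencies exactly as the converse requires. With more descriptions this can fail, even for a white source. We solve the white case for all $L$ and $\alpha$, and determine when round-robin splitting is optimal. The answer involves the set of scalars that are sums of $L$ orthogonal projections, found by Kruglyak, Rabanovich and Samoĭlenko [15].

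Section II gives the definitions, and Section III the general test channel and converse. Section IV derives the optimal spectra for two descriptions, and Section V realizes them in the time domain. Section VI treats more descriptions, and Section VII concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. The Source

Let $X$ be a zero-mean stationary Gaussian process with bounded power spectral density $S(\omega)$ and variance $\sigma_X^2>0$. An $N$-block $\mathbf X$ has a positive definite covariance $\Sigma$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_N$. We put $\sigma_k=0$ for $k>N$.

Let $s(t)$, $0<t<1$, be the nonincreasing rearrangement of $S$ under the measure $d\omega/2\pi$, and let $s(t)=0$ for $t\ge1$. By Szegő's theorem [16], $\sigma_k\to s(t)$ whenever $N\to\infty$, $k/N\to t>0$, and $s$ is continuous at $t$.

Logarithms are natural. The entropy power of a spectrum $\Theta$ is $P_e(\Theta)=\exp\frac1{2\pi}\int_{-\pi}^{\pi}\log\Theta$.

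### B. MD Coding at a Given Oversampling Ratio

**Definition 1.** An $(N,m)$ code with $L\ge2$ descriptions consists of:

- common randomness $\zeta$, independent of the source;
- discrete messages $M_1,\dots,M_L$, which are arbitrary functions of $(\mathbf X,\zeta)$;
- sample vectors $V_i\in\mathbb R^m$, which are arbitrary functions of $(M_i,\zeta)$;
- side reconstructions $\hat{\mathbf X}_i$ linear in $V_i$, and a central reconstruction $\hat{\mathbf X}_C$ linear in $(V_1,\dots,V_L)$.

Its *oversampling ratio* is $Lm/N$. Its rate and distortions are
$$R=\frac1{LN}\sum_iH(M_i|\zeta),\qquad D_S=\frac1{LN}\sum_iE\|\mathbf X-\hat{\mathbf X}_i\|^2,\qquad D_C=\frac1NE\|\mathbf X-\hat{\mathbf X}_C\|^2 .$$

A triple $(R,D_S,D_C)$ is *achievable at ratio $\alpha$* if, for every $\epsilon>0$, some code of ratio at most $\alpha$ exceeds none of its entries by more than $\epsilon$. Let $R_\alpha(D_S,D_C)$ be the least achievable rate, or $\infty$ if there is none.

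Codes can be concatenated on consecutive blocks. Hence the achievable set is convex, and the descriptions can be balanced by rotating their labels.

Throughout, fix $\lambda_S,\lambda_C>0$ and define the *cost*
$$J=R-\lambda_S(\sigma_X^2-D_S)-\lambda_C(\sigma_X^2-D_C).$$
Repeating a code, or padding its sample vectors with zeros, does not increase the cost. Let $J_\alpha$ be the infimum of $J$ at ratio $\alpha$. By convex duality, it determines the whole RDF:
$$R_\alpha(D_S,D_C)=\sup_{\lambda_S,\lambda_C>0}\big[J_\alpha+\lambda_S(\sigma_X^2-D_S)+\lambda_C(\sigma_X^2-D_C)\big].$$

*Remark 1.* Counting samples requires some restriction on the decoder, since one real number can hold an entire message. Our converse uses only the following consequence of linearity:

> Given $\zeta$, each $\hat{\mathbf X}_i$ lies in a fixed subspace of dimension at most $m$, and $\hat{\mathbf X}_C$ lies in one of dimension at most $Lm$.

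For $Lm\ge N$, the converse therefore permits any central decoder. For $m=N$ it covers all MD codes, so its tightness will show that $R_L$ is the unconstrained RDF.

### C. Dithered Quantization

We use the following facts on entropy-coded dithered quantization (ECDQ) [17]. There are $K$-dimensional subtractively dithered lattice quantizers whose error has mean zero, is white with any prescribed variance $\delta$, and is independent of the input and of all earlier variables. If the output has mean power $P$, the entropy of the lattice point given the dither is at most
$$K\big[\tfrac12\log(P/\delta)+\epsilon_K\big],\qquad \epsilon_K\to0 .$$

### D. Additional Notation

For $\sigma\ge0$ and $g>0$, put $w(g)=2\lambda_Sg+2L\lambda_C$ and
$$f(\sigma,g)=-\log g+\min_{0\le v<1}\big[-\log(1-v)-\sigma v\,w(g)\big].\tag{1}$$
The minimizer is $v(\sigma,g)=\big(1-1/(\sigma w(g))\big)^+$, with $v(0,g)=0$. We have
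$$-\partial_gf(\sigma,g)=\frac1g+2\lambda_S\Big(\sigma-\frac1{w(g)}\Big)^+ .\tag{2}$$
Since $w(g)>2\lambda_Sg$, the right side is strictly decreasing in $g$. Thus $f(\sigma,\cdot)$ is strictly convex and continuously differentiable.

## III. A Gram-Matrix Form of Ozarow's Test Channel

Let $\mathcal G_m$ be the set of real positive definite $Lm\times Lm$ matrices whose $L$ diagonal $m\times m$ blocks equal $I$. These are the possible covariances of $(V_1,\dots,V_L)$ once each description has been whitened.

### A. The Test Channel

**Proposition 1.** Let $G\in\mathcal G_m$ have eigenvalues $g_1,\dots,g_{Lm}$, in any order, and put $v_k=v(\sigma_k,g_k)$. The triple
$$R=-\frac1{2LN}\sum_k\log\big(g_k(1-v_k)\big),\quad D_S=\sigma_X^2-\frac1{LN}\sum_k\sigma_kg_kv_k,\quad D_C=\sigma_X^2-\frac1N\sum_k\sigma_kv_k\tag{3}$$
is achievable at ratio $Lm/N$. Its cost is $\frac1{2LN}\sum_kf(\sigma_k,g_k)$.

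*Proof.* Let $y_k$ be orthonormal eigenvectors of $G$, and let $W_k$ be the unit-variance Karhunen–Loève coefficients of $\mathbf X$. Consider
$$V=\sum_{k\le\min(N,Lm)}\sqrt{g_kv_k}\,W_ky_k+Z,\qquad \operatorname{Cov}Z=\sum_kg_k(1-v_k)y_ky_k^T,$$
where $Z$ is independent of the source. Then $\operatorname{Cov}V=G$, and linear estimation from $V$ gives $D_C$. Each block $V_i$ is white, so linear estimation from it lowers the total squared error by $\|E V_i\mathbf X^T\|_F^2$. These amounts sum to $\sum_k\sigma_kg_kv_k$, which gives $D_S$.

We generate $Z$ by successive quantization, as in [18]. Write $\operatorname{Cov}Z=C\operatorname{diag}(\delta_j)C^T$, with $C$ unit lower triangular. Quantize the $Lm$ coordinates in order, the $j$th with an error $E_j$ of variance $\delta_j$, after adding $\sum_{l<j}C_{jl}E_l$ to its signal part. Each ECDQ acts jointly on $K$ consecutive source blocks. Its output has power one, so the total entropy per block is at most
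$$-\tfrac12\sum_j\log\delta_j+Lm\epsilon_K=-\tfrac12\log\det\operatorname{Cov}Z+Lm\epsilon_K .$$
Only second moments were used, so the blocks need not be independent. ∎

### B. The Converse

The next lemma replaces an arbitrary code by a Gaussian channel with the same number of samples per description. Its proof uses Ozarow's auxiliary variable [2] and a version of the matrix optimality argument of [5] that preserves rank.

**Lemma 1.** Let $W\sim\mathcal N(0,I_N)$, and let $M_1,\dots,M_L$ be functions of $W$ with finite entropy. Suppose that $W$ can be estimated from $M_i$ with error second-moment matrix $I-A_i^TA_i$, where $A_i$ is $m\times N$. Suppose that it can be estimated from all the messages with error second-moment matrix $I-Q_0$, where $Q_0\succeq0$. Let $A$ be the $Lm\times N$ matrix obtained by stacking the $A_i$. Then there are $G\in\mathcal G_m$ and $Q\prec I$ such that
$$Q\succeq Q_0,\qquad Q\succeq A^TG^{-1}A,\qquad 2\sum_iH(M_i)\ge-\log\det G-\log\det(I-Q).$$

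*Proof.* See Appendix A.

**Theorem 1 (Converse for $L$ descriptions).** Every $(N,m)$ code, and more generally every code satisfying the condition of Remark 1, has
$$J\ge\frac1{2LN}\min_{G\in\mathcal G_m}\sum_{k=1}^{Lm}f(\sigma_k,g_k),\tag{4}$$
where $g_1\ge\dots\ge g_{Lm}$ are the eigenvalues of $G$. Consequently, $J_\alpha$ is the infimum of the right side over $Lm\le\alpha N$.

*Proof.* It suffices to prove (4) for each fixed value of $\zeta$ at which the rates and distortions are finite. Write $\mathbf X=\Sigma^{1/2}W$.

The coordinates of $\hat{\mathbf X}_i$ span a space of random variables of dimension at most $m$. Let $\xi_i\in\mathbb R^m$ list an orthonormal basis of this space, padded with zeros, and put $A_i=E\xi_iW^T$. The projection $A_i^T\xi_i$ of $W$ onto this space has error matrix $I-A_i^TA_i$. The same construction for $\hat{\mathbf X}_C$ gives an error matrix $I-Q_0$, with $Q_0\succeq0$ of rank at most $Lm$. Projections minimize squared error, so
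$$LN(\sigma_X^2-D_S)\le\|A\Sigma^{1/2}\|_F^2,\qquad N(\sigma_X^2-D_C)\le\operatorname{tr}(\Sigma Q_0).$$

Take $G$ and $Q$ from Lemma 1. Let $v_1\ge v_2\ge\cdots$ be the eigenvalues of $Q$, padded with zeros. Since $A^TG^{-1}A\preceq Q$, we can write $A=G^{1/2}CQ^{1/2}$ with $\|C\|\le1$.

The singular values of a matrix product are weakly log-majorized by the products of the ordered singular values of the factors [19, Sec. 3.3]. Hence the sum of their squares is at most the sum of the squares of those products. This yields
$$\|A\Sigma^{1/2}\|_F^2\le\sum_{k\le Lm}\sigma_kg_kv_k,\qquad \operatorname{tr}(\Sigma Q_0)\le\sum_{k\le Lm}\sigma_kv_k,$$
where the second bound also uses $Q_0\preceq Q$ and $\operatorname{rank}Q_0\le Lm$. Dropping the nonnegative terms $-\log(1-v_k)$ with $k>Lm$, we obtain
$$2LN\,J\ge\sum_{k\le Lm}\big[-\log g_k-\log(1-v_k)-\sigma_kv_kw(g_k)\big].$$
Now (1) gives (4). The last assertion follows from Proposition 1. ∎

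## IV. Optimal Spectra for Two Descriptions

In this section $L=2$.

### A. A Pair of Gaussian Sources

For $\sigma\ge\sigma'\ge0$, let
$$\Gamma(\sigma,\sigma')=\min_{-1<c<1}\big[f(\sigma,1+c)+f(\sigma',1-c)\big].$$
By strict convexity and (2), the minimizer $c(\sigma,\sigma')$ is the unique solution of
$$\frac c{1-c^2}=\lambda_S\Big[\Big(\sigma-\frac1{w(1+c)}\Big)^+-\Big(\sigma'-\frac1{w(1-c)}\Big)^+\Big].\tag{5}$$
It lies in $[0,1)$, because the derivative of the objective at $c=0$ is nonpositive. It is continuous in $(\sigma,\sigma')$, and it stays away from one when $\sigma$ is bounded.

Equation (5) is a quartic when both positive parts are nonzero. When only the first is nonzero, it is a cubic. That case is the differential test channel of [1], with noise variances
$$\Theta_-=\sigma(1-c)/2,\qquad \Theta_+=\sigma(1+c)\big(1-v(\sigma,1+c)\big)/2 .$$
There, the difference of the two descriptions is pure noise. Here it may also carry the weaker source.

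### B. A Stationary Gaussian Process

For $0<t<\alpha/2$, define
$$g(t)=1+c\big(s(t),s(\alpha-t)\big),\qquad g(\alpha-t)=2-g(t).$$
Put $v(t)=v(s(t),g(t))$ on $(0,\alpha)$.

**Theorem 2 (Two-parameter form at any oversampling ratio).** For two descriptions, every bounded spectrum and every $\alpha>0$,
$$J_\alpha=\frac14\int_0^{\alpha/2}\Gamma\big(s(t),s(\alpha-t)\big)\,dt .\tag{6}$$
This cost is attained by the achievable triple
$$R=-\frac14\int_0^\alpha\log\big(g(1-v)\big)\,dt,\quad D_S=\sigma_X^2-\frac12\int_0^\alpha sgv\,dt,\quad D_C=\sigma_X^2-\int_0^\alpha sv\,dt,\tag{7}$$
which therefore satisfies $R=R_\alpha(D_S,D_C)$.

*Proof.* A matrix in $\mathcal G_m$ has eigenvalues $1\pm c_k$, where $c_1,\dots,c_m$ are the singular values of its off-diagonal block. Any values in $[0,1)$ can occur. Thus its ordered eigenvalues satisfy $g_k+g_{2m+1-k}=2$, and Theorem 1 gives
$$J\ge\frac1{4N}\sum_{k=1}^m\Gamma(\sigma_k,\sigma_{2m+1-k}).\tag{8}$$
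Proposition 1 attains this bound with $c_k=c(\sigma_k,\sigma_{2m+1-k})$.

By repetition and padding, any code of ratio at most $\alpha$ gives codes of no greater cost with arbitrarily large $N$ and $m=\lfloor\alpha N/2\rfloor$. By Szegő's theorem and bounded convergence, the right side of (8) then tends to (6), and the triple (3) tends to (7). ∎

Pairing the strongest component with the weakest is familiar from correlating transforms [8], [9]. Theorem 2 shows that it is optimal at every resolution and against arbitrary encoders, provided that the spectrum is first truncated or padded with zeros to length $\alpha$.

### C. The Least Sufficient Oversampling

As in [1], a frequency is *supported* if $2(\lambda_S+2\lambda_C)S(\omega)>1$, that is, if $S(\omega)w(1)>1$. Let $p$ be the fraction of supported frequencies. Let $(R^\circ,D_S^\circ,D_C^\circ)$ be the triple (7) for $\alpha=2$. It lies on the unconstrained RDF.

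**Corollary 1.** $R_\alpha(D_S^\circ,D_C^\circ)=R^\circ$ if $\alpha\ge2p$, and $R_\alpha(D_S^\circ,D_C^\circ)>R^\circ$ if $\alpha<2p$.

*Proof.* Let $\alpha\ge2p$. For $t<\alpha/2$ we have $s(\alpha-t)w(1)\le1$, so the second positive part in (5) vanishes. Pairs with $t>p$ have $c=0$ and contribute nothing. Hence (7) is the same for all $\alpha\ge2p$.

For the other case, put $\Gamma_0(\sigma)=\Gamma(\sigma,0)\le0$. By (1), the difference $f(\sigma',g)-f(0,g)$ is nonincreasing in $g$. So, for $c\ge0$,
$$f(\sigma,1+c)+f(\sigma',1-c)\ge\big[f(\sigma,1+c)+f(0,1-c)\big]+f(\sigma',1)\ge\Gamma_0(\sigma)+\Gamma_0(\sigma').$$
The last step is strict if $\sigma'w(1)>1$, since $c=0$ then fails (5) for the pair $(\sigma',0)$. By (6),
$$4(J_\alpha-J_2)=\int_0^{\alpha/2}\big[\Gamma(s(t),s(\alpha-t))-\Gamma_0(s(t))-\Gamma_0(s(\alpha-t))\big]dt-\int_\alpha^\infty\Gamma_0(s(t))\,dt .$$
Both terms are nonnegative. If $\alpha<2p$, the first integrand is positive for $t$ near $\alpha/2$. Finally, $R_\alpha(D_S^\circ,D_C^\circ)-R^\circ\ge J_\alpha-J_2$. ∎

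### D. High-Resolution Limit and Examples

As $\lambda_C\to\infty$, equation (5) becomes $c/(1-c^2)=\lambda_S(\sigma-\sigma')$. For $\alpha=1$, a pair of positive variances then has side distortion $\frac14[\sigma+\sigma'-c(\sigma-\sigma')]$ and excess sum rate $-\frac14\log(1-c^2)$, both per sample. This is the curve of the pairwise correlating transform [9].

For a white source and $1\le\alpha\le2$, the optimum applies Ozarow's channel to a fraction $\alpha-1$ of the source. It divides the remainder between the descriptions without redundancy.

In the numerical example of [1], $S(\omega)=1+\cos\omega$ and the support is $|\omega|<2.7173$. Its operating point can be kept with $\alpha=2p\approx1.730$, and with no smaller ratio.

## V. Time-Domain Coding at Any Oversampling Ratio

### A. Round-Robin Test Channels

**Definition 2.** A *round-robin channel* applies a real pre-filter with bounded response $F(\omega)$, supported in $|\omega|\le\pi\min(1,\alpha)$. It then resamples by the factor $\alpha$, using ideal interpolation, to obtain $U[l]$. Its output is
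$$V[l]=U[l]+\sum_{k\ge1}a_kZ[l-k]+Z[l],$$
where $Z$ is white Gaussian noise independent of the source. The spectrum $\Theta$ of the shaped noise is bounded above and away from zero. The shaping filter is minimum phase, so $Z$ has variance $P_e(\Theta)$. Description $i$ consists of the samples with $l\equiv i\pmod L$, and the decoders are optimal linear estimators.

Let $\nu\in[-\pi,\pi]$ denote frequency at the new rate. Put $\tilde S(\nu)=S(\alpha\nu)$ for $|\alpha\nu|\le\pi$, and $\tilde S(\nu)=0$ otherwise. Then $S_U(\nu)=\alpha|F(\alpha\nu)|^2\tilde S(\nu)$ and $S_V=S_U+\Theta$. Define
$$\bar S(\nu)=\frac1L\sum_{j=0}^{L-1}S_V\Big(\nu+\frac{2\pi j}L\Big),\qquad g=\frac{S_V}{\bar S},\qquad v=\frac{S_U}{S_V}.$$

Each description has entropy power $P_e(\bar S)$. With ideal prediction in each description, as in [1], the rate is therefore
$$R=\frac\alpha{2L}\log\frac{P_e(\bar S)}{P_e(\Theta)} .$$

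**Proposition 2.** Writing $\langle\cdot\rangle$ for the mean over $\nu$, a round-robin channel has
$$R=-\frac\alpha{2L}\big\langle\log(g(1-v))\big\rangle,\qquad D_S=\sigma_X^2-\frac\alpha L\langle\tilde Sgv\rangle,\qquad D_C=\sigma_X^2-\alpha\langle\tilde Sv\rangle .\tag{9}$$
Conversely, let $g>0$ and $0\le v<1$ be even functions with $\sum_jg(\nu+2\pi j/L)=L$. Suppose that $g(1-v)$ is bounded away from zero and that $v$ is at most a constant times $\tilde S$. Then they are realized by
$$|F(\alpha\nu)|^2=\frac{gv}{\alpha\tilde S},\qquad\Theta=g(1-v),\tag{10}$$
with $F=0$ where $v=0$.

*Proof.* The rate formula follows from $\Theta/\bar S=g(1-v)$. The filter $\bar S^{-1/2}$ has period $2\pi/L$, so it acts invertibly on each description separately. It changes neither $g$, $v$ nor the distortions. We may therefore assume $\bar S=1$, so that the samples within each description are orthonormal.

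For fixed $n$, the Fourier transform of the sequence $l\mapsto E\,V[l]X[n]$ has squared modulus $\alpha^2|F|^2\tilde S^2=\alpha\tilde Sgv$. By Parseval's identity, the error reductions of the $L$ side decoders sum to $\alpha\langle\tilde Sgv\rangle$. The central Wiener filter reduces the error by $\langle\alpha\tilde Sgv/S_V\rangle=\alpha\langle\tilde Sv\rangle$. The converse statement follows by substitution. ∎

### B. Optimality for Two Descriptions

**Theorem 3 (Time-domain form).** Let $L=2$, and let $S$ be bounded and nonincreasing on $[0,\pi]$. For every $\alpha>0$, a round-robin channel attains the optimal triple (7). Each of its descriptions is white.

*Proof.* Put $t=\alpha|\nu|/\pi$. By monotonicity, $\tilde S(\nu)=s(t)$ almost everywhere. The alias $\nu+\pi$ corresponds to $\alpha-t$, and $g(t)+g(\alpha-t)=2$. The function $g(1-v)$ is bounded away from zero, and $v>0$ only where $s>1/w(2)$. Hence (10) realizes the functions of Theorem 2, with $\bar S=1$, and (9) becomes (7). ∎

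As in [1], replacing $Z$ by a high-dimensional ECDQ turns this channel into a coding scheme. In the normalization (10) the descriptions are already white, so memoryless entropy coding suffices without prediction loops.

*Remark 2.* The monotonicity assumption cannot simply be dropped. Let $\alpha=1$, and let $S$ be nonconstant with $S(\pi-\omega)=S(\omega)$. Even/odd splitting then pairs equal variances, so by convexity its best choice is $g=1$. If $p>0$, this is strictly worse than (6), where $c>0$ for small $t$.

## VI. More Than Two Descriptions

Now let the source be white with variance $\sigma$, and let $L\ge2$ be arbitrary. It is convenient to work with $x=L/\alpha$, the ratio $N/m$.

### A. The Exact Trade-Off

For $0\le x\le L$, define
$$\varphi(x)=\min\big\{xf(\sigma,g_+)+(L-x)f(0,g_-):\ xg_++(L-x)g_-=L,\ g_\pm>0\big\}.\tag{11}$$
Put $\varphi(x)=\varphi(L)$ for $x>L$. Since $\operatorname{tr}G=Lm$, Jensen's inequality bounds the sum in (4) below by $m\varphi(N/m)$. The diagonal blocks of $G$ impose further constraints, and these matter on the following intervals.

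**Definition 3.** The *gaps* are the intervals obtained from $(0,1)$ and $(L,\infty)$ by repeatedly applying $x\mapsto L-x$ to intervals in $(0,L)$, and $x\mapsto x/(x-1)$ to intervals in $(1,\infty)$. Let $\mathcal T_L$ be the set of points of $[0,L]$ that lie in no gap.

For example,
$$\mathcal T_2=\{0,1,2\},\qquad\mathcal T_3=\{0,1,\tfrac32,2,3\},\qquad\mathcal T_4=\{2\}\cup\{2\pm\tfrac2n:n\ge1\}.$$
For $L\ge4$, put $x_\pm=\frac12(L\pm\sqrt{L^2-4L})$. The composition $\tau(x)=1+1/(L-1-x)$ of the two maps is increasing on $[0,x_-]$, and its iterates there tend to $x_-$. The gaps are the images of $(0,1)$ and $(1,\tau(0))$ under $\tau^n$, $n\ge0$, their reflections about $L/2$, and $(L,\infty)$. Thus they are disjoint, and $\mathcal T_L$ consists of their finite endpoints together with $[x_-,x_+]$. This is the set found in [15]. It contains the integers $0,\dots,L$.

**Lemma 2.**

(a) For every rational $x\in\mathcal T_L$, there are integers $N,m$ with $N/m=x$ and an orthogonal projection $\Pi$ of $\mathbb R^{Lm}$, of rank $N$, whose diagonal blocks equal $(x/L)I_m$.

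(b) Let $(x_1,x_2)$ be a gap. Let $(N_1,m_1)$ and $(N_2,m_2)$ be nonzero pairs of nonnegative integers with $N_j/m_j=x_j$, and let $(N,m)$ be their sum. For any linear maps $B_1,\dots,B_L:\mathbb R^m\to\mathbb R^N$, there are subspaces $\mathcal U_i\subset\mathbb R^m$ of dimension $m_1$ such that $\dim\sum_iB_i\mathcal U_i\le N_1$.

*Proof.* See Appendix B.

Part (a) is the known existence of tight fusion frames [15], [20], and supplies the codes. Part (b) supplies the additional constraint for the converse.

**Theorem 4 (White source, $L$ descriptions).** Let $\bar\varphi$ equal $\varphi$ on $\mathcal T_L\cup[L,\infty)$, and let it interpolate linearly across each bounded gap. For every $L\ge2$ and $\alpha>0$,
$$J_\alpha=\frac{\bar\varphi(x)}{2Lx},\qquad x=L/\alpha .$$

*Proof.* See Appendix C.

### B. The Limit of Round-Robin Splitting

By (2), the condition $\sigma w(1)>1$ below says exactly that zero rate is not optimal.

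**Theorem 5.** Let $\hat\varphi$ interpolate $\varphi$ linearly between the integers. For a white source, the least cost of a round-robin channel is $\hat\varphi(x)/(2Lx)$. If $\sigma w(1)>1$, this exceeds $J_\alpha$ if and only if $1<x<L-1$ and $x$ is not an integer.

*Proof.* Let $x\le L$. Almost every class of $L$ aliased frequencies has $j$ members in the source band, where $j\in\{\lfloor x\rfloor,\lceil x\rceil\}$ and the mean of $j$ is $x$. For $x>L$, we always have $j=L$.

The values of $g$ on a class sum to $L$. By (9), (1) and Jensen's inequality,
$$J\ge\frac\alpha{2L}\big\langle f(\tilde S,g)\big\rangle\ge\frac\alpha{2L^2}\langle\varphi(j)\rangle=\frac{\hat\varphi(x)}{2Lx}.$$
Using the minimizers of (11) on each class gives equality.

The functions $\hat\varphi$ and $\bar\varphi$ agree at the integers, on the gaps $(0,1)$ and $(L-1,L)$, and beyond $L$. Each interval $(j,j+1)$ with $1\le j\le L-2$ contains a point of $\mathcal T_L$. Indeed, the first contains $L/(L-1)$, the last contains its reflection, and the others lie in $[x_-,x_+]$. By Lemma 3 in Appendix C, $\varphi$ is strictly convex when $\sigma w(1)>1$. Hence $\bar\varphi<\hat\varphi$ throughout each of these intervals. ∎

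*Example.* Take $L=3$ and $\alpha=2$, so that $x=3/2$. An optimal code divides the source into thirds, and sends each third through Ozarow's channel on a different pair of descriptions. When $\sigma w(1)>1$, no choice of pre-filter, noise shaping and prediction lets round-robin splitting match it.

## VII. Conclusions and Discussion

For codes with linear reconstruction, we have found the two-description RDF of every bounded Gaussian spectrum at every oversampling ratio. The ratio two used in [1] can be reduced to $2p$ without loss, and no further. Below that value, weak source components share the difference signal with the out-of-band noise. For decreasing spectra, ordinary aliasing places them optimally.

For $L\ge3$, Theorem 1 is exact for colored sources as well, but we have evaluated it explicitly only for white ones. The spectra of the matrices in $\mathcal G_m$ are those of invertible sums of $L$ rank-$m$ projections of $\mathbb R^{Lm}$. By the solution of Horn's problem [21], the minimization in (4) is therefore a convex program. An explicit solution for colored sources remains open, as does the case of receivers that obtain some, but not all, of several descriptions.

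## Appendix A: Proof of Lemma 1

Put $Q_i=A_i^TA_i$ for $i\ge1$, and $M=(M_1,\dots,M_L)$. For $0\le i\le L$ we have $H(M)\ge I(W;M)\ge-\frac12\log\det(I-Q_i)$. Hence $Q_i\prec I$.

*An entropy bound.* For $0\prec T\prec I$, let $Y=T^{1/2}W+(I-T)^{1/2}Z$, where $Z$ is an independent standard Gaussian vector. Then
$$\sum_iH(M_i)=\sum_i\big[I(Y;M_i)+H(M_i|Y)\big]\ge\sum_iI(Y;M_i)+I(W;M|Y).$$
From $M_i$ one can estimate $Y$ with error matrix $I-T^{1/2}Q_iT^{1/2}$. Therefore $2I(Y;M_i)\ge-\log\det(I-TQ_i)$.

Let $E_0$ be the central estimation error. The pair $(Y,M)$ determines $T^{1/2}E_0+(I-T)^{1/2}Z$. By the Schur complement formula, linear estimation of $E_0$ from this vector leaves an error matrix with determinant
$$\det(I-Q_0)\det(I-T)/\det(I-TQ_0).$$
Given $Y$ alone, $W$ is Gaussian with covariance $I-T$. Combining these facts,
$$2\sum_iH(M_i)\ge\Phi(T):=-\sum_{i=1}^L\log\det(I-TQ_i)+\log\frac{\det(I-TQ_0)}{\det(I-Q_0)} .$$
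By continuity, this holds for all $0\preceq T\preceq I$.

*The best auxiliary variable.* Let $T$ maximize $\Phi$ on this compact convex set. Put
$$H_i=Q_i(I-TQ_i)^{-1}\succeq0\quad(0\le i\le L),\qquad H_*=\sum_{i=1}^LH_i .$$
The gradient of $\Phi$ at $T$ is the symmetric matrix $\Lambda=H_*-H_0$. Split it into positive and negative parts, $\Lambda=\Lambda_+-\Lambda_-$. By first-order optimality, $T$ maximizes $\operatorname{tr}(\Lambda T')$ over $0\preceq T'\preceq I$. That maximum is $\operatorname{tr}\Lambda_+$, so
$$(I-T)\Lambda_+=0,\qquad T\Lambda_-=0 .\tag{12}$$

*Construction of $G$ and $Q$.* For $H\succeq0$, let $q(H)=H(I+TH)^{-1}$. This equals $(H^{-1}+T)^{-1}$ when $H$ is invertible. By continuity, $q(H)$ is symmetric and $q$ is monotone in the semidefinite order. Also $q(H_0)=Q_0$. Define
$$\Delta=\operatorname{diag}_i\big(I-A_iTA_i^T\big),\qquad G=\Delta+ATA^T,$$
$$\bar H=H_*+\Lambda_-=H_0+\Lambda_+,\qquad Q=q(\bar H).$$
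Since $\Delta\succ0$, we have $G\in\mathcal G_m$. Moreover, $A^T\Delta^{-1}A=H_*$ and $G\Delta^{-1}A=A(I+TH_*)$. It follows that
$$A^TG^{-1}A=q(H_*),\qquad\det G=\det(I+TH_*)\prod_{i=1}^L\det(I-TQ_i).\tag{13}$$
Monotonicity of $q$ gives $Q\succeq A^TG^{-1}A$ and $Q\succeq Q_0$.

For any $H\succeq0$,
$$I-q(H)=\big(I-(I-T)H\big)(I+TH)^{-1}.$$
Along the segment from $H_0$ to $\bar H$, the first factor is constant by (12). It equals the invertible matrix $(I-Q_0)(I-TQ_0)^{-1}$. Thus $I-q(H)$ is positive definite at $H_0$ and never singular on the segment, which proves $Q\prec I$.

By (12), we also have $T\bar H=TH_*$. Hence
$$\det(I-Q)=\frac{\det(I-Q_0)}{\det(I-TQ_0)\det(I+TH_*)} .$$
Together with (13), this gives $-\log\det G-\log\det(I-Q)=\Phi(T)$. ∎

## Appendix B: Proof of Lemma 2

Both parts use the two complementation operations of [15], [20].

*Part (a).* For $x>0$, a projection $\Pi$ exists if and only if there are rank-$m$ orthogonal projections $P_1,\dots,P_L$ of $\mathbb R^N$ with sum $(L/x)I$. The correspondence is $P_i=B_iB_i^T$ and $\Pi=(x/L)B^TB$, where $B=(B_1,\dots,B_L)$ and $B_i^TB_i=I_m$.

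The claim is trivial for $x=0,1,L$. It passes from $x$ to $L-x$ through $\Pi\mapsto I-\Pi$. It passes from $x>1$ to $x/(x-1)$ through $P_i\mapsto I-P_i$. This covers all finite endpoints of gaps.

It remains to treat $x\in[x_-,x_+]$. For $L=4$ this means $x=2$, where two copies of an orthonormal basis of $\mathbb R^2$ suffice. For $L\ge5$ we use the following theorem of [15]:

> For every rational $a\in[x_-,x_+]$, there are $L$ orthogonal projections of a finite-dimensional complex space whose sum is $aI$.

Since $x_-x_+=L$, it applies to $a=L/x$. Regard the space as real, and take the direct sum over the $L$ cyclic relabelings to make the ranks equal.

*Part (b).* Grassmannians are compact, so the set of tuples $(B_i)$ for which the conclusion holds is closed. It therefore suffices to treat a dense set of tuples. We use induction on the construction of the gap.

For the gap $(0,1)$ we have $N=m_2$, so each $\ker B_i$ has dimension at least $m_1$. For $(L,\infty)$ we have $m_1=m$ and $N_1=Lm$, and the claim is trivial.

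Suppose that the claim holds for $(L-x_2,L-x_1)$. We may assume that $B=(B_1,\dots,B_L):\mathbb R^{Lm}\to\mathbb R^N$ is onto. Let $\mathcal Z$ be its kernel. Apply the hypothesis to the blocks of the orthogonal projection onto $\mathcal Z$, with the pairs $(Lm_2-N_2,m_2)$ and $(Lm_1-N_1,m_1)$. It gives $\mathcal U'=\bigoplus_i\mathcal U_i'$, with $\dim\mathcal U_i'=m_2$ and $\dim(\mathcal U'\cap\mathcal Z^\perp)\ge N_2$. The orthogonal complement $\mathcal U$ of $\mathcal U'$ has blocks of dimension $m_1$, and
$$\dim B\mathcal U=\dim(\mathcal U+\mathcal Z)-\dim\mathcal Z\le(Lm-N_2)-(Lm-N)=N_1 .$$

Suppose instead that the claim holds for $\big(x_2/(x_2-1),\,x_1/(x_1-1)\big)$. We may assume that each $B_i$ is injective, with range $\mathcal E_i$. Apply the hypothesis to the inclusions $\mathcal E_i^\perp\subset\mathbb R^N$, with the pairs $(N_2,N_2-m_2)$ and $(N_1,N_1-m_1)$. It gives a subspace $\mathcal F$ of dimension $N_2$ with $\dim(\mathcal F\cap\mathcal E_i^\perp)\ge N_2-m_2$ for all $i$. Then $\dim\mathcal F^\perp=N_1$, and
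$$\dim(\mathcal F^\perp\cap\mathcal E_i)=N-\dim(\mathcal F+\mathcal E_i^\perp)\ge m-m_2=m_1 .$$
Choose $\mathcal U_i$ inside $B_i^{-1}(\mathcal F^\perp)$. ∎

## Appendix C: Proof of Theorem 4

We first record the properties of the scalar problem (11).

**Lemma 3.** There is a nondecreasing function $\theta$ on $[0,L]$ such that the minimizers in (11) satisfy
$$\partial_gf(\sigma,g_+)=-\theta(x)\quad\text{if }x>0,\qquad\partial_gf(0,g_-)=-\theta(x)\quad\text{if }x<L .$$
The function $\varphi$ is convex on $(0,L]$, and strictly convex there if $\sigma w(1)>1$.

*Proof.* By (2), $-\partial_gf(\sigma,\cdot)$ decreases from $\infty$ to $2\lambda_S\sigma$. Its inverse $\gamma$ satisfies $\gamma(\theta)\ge1/\theta$, with strict inequality if $\sigma w(\gamma(\theta))>1$. For $x>0$, let $\theta(x)$ be the unique solution of
$$x\gamma(\theta)+(L-x)/\theta=L .$$
By convexity, $g_+=\gamma(\theta)$ and $g_-=1/\theta$ solve (11). The left side decreases in $\theta$ and is nondecreasing in $x$, so $\theta(x)$ is nondecreasing. The equation also gives $\theta(x)\ge1$ and $g_+\ge1$. We may thus put $\theta(0)=1$. If $\sigma w(1)>1$, then $g_+>g_-$, and $\theta(x)$ is strictly increasing.

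Fix $x>0$ and $\theta=\theta(x)$. For every $x'\in(0,L]$,
$$\varphi(x')\ge x'\min_g[f(\sigma,g)+\theta g]+(L-x')\min_g[f(0,g)+\theta g]-L\theta,$$
with equality exactly when $\theta(x')=\theta$. The right side is thus a supporting line at $x$. If $\theta(\cdot)$ is strictly increasing, it touches $\varphi$ nowhere else. ∎

The claimed formula is continuous in $x>0$, and $J_\alpha$ is monotone in $\alpha$. It therefore suffices to treat rational $x$. In the converse, repetition and padding let us assume that $N/m=x$ and that $m$ is divisible by any given integer.

*Case $x\ge L$.* All the $\sigma_k$ in (4) equal $\sigma$. By Jensen's inequality the sum is at least $Lmf(\sigma,1)=m\varphi(L)$, and $G=I$ attains this.

*Case $x\in\mathcal T_L$.* Apply Jensen's inequality separately to the indices $k\le N$ and $k>N$. It bounds the sum in (4) below by $m\varphi(x)$. With $\Pi$ from Lemma 2(a), the matrix
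$$G=g_+\Pi+g_-(I-\Pi)$$
belongs to $\mathcal G_m$. By Proposition 1, it attains the bound.

*Case $x$ in a bounded gap $(x_1,x_2)$.* Write $(N,m)=(N_1,m_1)+(N_2,m_2)$, with integers satisfying $N_j=x_jm_j$. Then
$$m\bar\varphi(x)=m_1\varphi(x_1)+m_2\varphi(x_2).$$
This value is attained in Proposition 1 by a direct sum of copies of the preceding matrices for $x_1$ and $x_2$.

For the converse, let $G\in\mathcal G_m$ have eigenvalues $g_1\ge\dots\ge g_{Lm}$. Put
$$I_1=\{1,\dots,N_1\}\cup\{N+1,\dots,N+Lm_1-N_1\},$$
and let $I_2$ be the remaining indices. We claim that
$$e:=\sum_{k\in I_1}g_k-Lm_1\ge0 .\tag{14}$$
We prove this by evaluating a trace on a suitably placed subspace, as is usual for Horn-type inequalities [21].

Let $B$ be the orthogonal projection onto the span of the first $N$ eigenvectors. Lemma 2(b), applied to its blocks, gives $\mathcal U=\bigoplus_i\mathcal U_i$ of dimension $Lm_1$ with $\dim B\mathcal U\le N_1$. So $\mathcal U\cap\ker B$ contains a subspace $\mathcal U_0$ of dimension $Lm_1-N_1$.

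By Ky Fan's maximum principle within $\ker B$, the trace of $G$ compressed to $\mathcal U_0$ is at most $g_{N+1}+\dots+g_{N+Lm_1-N_1}$. The trace on the orthogonal complement of $\mathcal U_0$ in $\mathcal U$ is at most $g_1+\dots+g_{N_1}$. The trace on all of $\mathcal U$ is exactly $Lm_1$, because the diagonal blocks of $G$ are identities. This proves (14).

The set $I_j$ has $N_j$ indices with $\sigma_k=\sigma$, and $Lm_j-N_j$ indices with $\sigma_k=0$. Bound each $f(\sigma_k,\cdot)$ below by its tangent at the corresponding minimizer of (11) for $x_j$. By Lemma 3,
$$\sum_{k\in I_j}f(\sigma_k,g_k)\ge m_j\varphi(x_j)-\theta(x_j)\Big(\sum_{k\in I_j}g_k-Lm_j\Big).$$
Since $\operatorname{tr}G=Lm$, the last bracket is $e$ for $j=1$ and $-e$ for $j=2$. Adding the two inequalities,
$$\sum_kf(\sigma_k,g_k)\ge m\bar\varphi(x)+\big(\theta(x_2)-\theta(x_1)\big)e\ge m\bar\varphi(x).$$
Theorem 1 completes the proof. ∎
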